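# On Finding Small Hyper-Gradients under Strong Convexity in the Predictions: Hardness Results and Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang (2024) showed that small hyper-gradients can be out of reach when the lower-level function is merely convex, and asked which structure in applications removes this barrier. We study problems that depend on the lower-level variable $y$ through predictions $Ay$, and that are smooth and lower-level strongly convex in those predictions. The matrix $A$ is unknown and may be arbitrarily ill-conditioned, so the class has no uniform Polyak–Łojasiewicz (PL) constant. Under a source condition of order $s\in(0,2]$ on the lower-level solution, we determine the dimension-free first-order complexity of finding an $\epsilon$-stationary point, up to logarithms. It is
$$\epsilon^{-1-2/s},\qquad \epsilon^{-\max\{4,\,1+4/s\}},\qquad \epsilon^{-\max\{6,\,1+4/s\}}$$
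with exact gradients, with upper-level noise, and with noise at both levels. Uniformly bounded lower-level minimizers correspond to $s=1$, with rates $\epsilon^{-3}$, $\epsilon^{-5}$ and $\epsilon^{-6}$. At $s=2$ the rates known under the PL condition return, and at $s=0$ no finite bound exists. The lower bounds hold for all randomized algorithms.

## 1 Introduction

A bilevel problem with upper-level function $f$ and lower-level function $g$ has the hyper-objective
$$\varphi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$
We want a point with $\|\nabla\varphi(x)\|\le\epsilon$.

Chen, Xu and Zhang (2024) proved two contrasting results about this task. If $g$ is only strictly convex in $y$, zero-respecting algorithms can be kept at their starting point for any prescribed number of steps. If $\sigma f+g$ is $\mu$-PL in $y$ for all small $\sigma\ge0$, then $\tilde O(\kappa^4\epsilon^{-2})$ gradients suffice, where $\kappa\propto1/\mu$. Their paper ends by asking for tractable conditions that come from applications.

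Data reweighting for a linear model shows what lies between these results. The PL constant of the training loss is governed by the smallest nonzero eigenvalue of the feature covariance. For kernel features this eigenvalue tends to zero as the dimension grows, so bounds in terms of $\kappa$ become vacuous. Yet both losses depend on $y$ only through the model's predictions, and in the predictions the problem is well conditioned. Petrulionyte, Mairal and Arbel (2024) identified this structure in several applications. Their convergence theorem takes the errors of the lower-level and adjoint solutions as given, which leaves the following question.

> *If the lower level is strongly convex only in its predictions, how many gradients does a small hyper-gradient cost?*

The answer depends on how much of the solution lies in flat directions. We measure this by the classical source condition: the optimal predictions equal $A^sw$ for a bounded vector $w$. Set
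$$\gamma(s)=\begin{cases}1+2/s&\text{deterministic setting},\\ \max\{4,\,1+4/s\}&\text{partially stochastic setting},\\ \max\{6,\,1+4/s\}&\text{fully stochastic setting}.\end{cases}\tag{2}$$

**Theorem 1.1** (Informal version of Theorem 3.1). *Under Assumption 2.1 with $s\in(0,2]$, every randomized first-order algorithm needs $\Omega(\epsilon^{-\gamma(s)})$ queries in high dimension. For $s=0$, no dimension-free number of queries suffices.*

The source condition concerns the solution, whereas the hyper-gradient involves the derivative of the solution. Moreover, inner solvers have no uniform linear rate on this class. For $s=1$, a sufficiently accurate adjoint solve from scratch costs about $\epsilon^{-2}$ gradients in our analysis. Repeating it at every outer step would cost $\epsilon^{-4}$.

> *Can the lower bound be attained with no source condition on the derivative or on the adjoint?*

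It can. We split both inner problems into logarithmically many corrections, and recompute the expensive corrections only after $x$ has moved far.

**Theorem 1.2** (Informal version of Theorem 4.1). *Under Assumption 2.1 with $s\in(0,2]$, a fully first-order method finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-\gamma(s)})$ queries. The bound is independent of the dimensions and of the spectrum of $A$.*

**Table 1.** Query complexity. The last four rows assume strong convexity in the predictions (Assumption 2.1).

| Problem class | Deterministic | Partially stochastic | Fully stochastic | Reference |
|---|---|---|---|---|
| Convex lower level | unbounded (zero-respecting) | – | – | Chen, Xu, Zhang (2024) |
| PL penalty | $\tilde O(\kappa^4\epsilon^{-2})$ | $\tilde O(\kappa^6\epsilon^{-4})$ | $\tilde O(\kappa^{12}\epsilon^{-6})$ | Chen, Xu, Zhang (2024) |
| $s=0$ | unbounded | unbounded | unbounded | This paper |
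| $s=1$ | $\tilde\Theta(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-5})$ | $\tilde\Theta(\epsilon^{-6})$ | This paper |
| $s=2$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-4})$ | $\tilde\Theta(\epsilon^{-6})$ | This paper |
| $0<s\le2$ | $\tilde\Theta(\epsilon^{-1-2/s})$ | $\tilde\Theta(\epsilon^{-\max\{4,1+4/s\}})$ | $\tilde\Theta(\epsilon^{-\max\{6,1+4/s\}})$ | This paper |

The exponents match those of the strongly convex case exactly when $s=2$, $s\ge4/3$ and $s\ge4/5$ in the three settings. Appendix A discusses related work and the origins of the techniques.

**Notations.** Norms are Euclidean or operator norms, and $[B]=\{1,\dots,B\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms. In our results they also hide powers of the regularity constant $\ell$ below, with degrees depending only on $s$.

## 2 Preliminaries

**Assumption 2.1.** Let $s\in[0,2]$, $\ell\ge1$ and $\varphi(0)-\inf\varphi\le\Delta$. For every open ball $X\subset\mathbb R^{d_x}$ of radius $2$ there are a symmetric matrix $0\preceq A\preceq I$ with range $E$, a convex set $Z\subseteq E$, and functions $F\in C^1$ and $G\in C^2$ on $X\times E$ such that
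$$f(x,y)=F(x,Ay),\qquad g(x,y)=G(x,Ay)\qquad(x\in X),$$
and the following hold.

- **(a)** Each $G(x,\cdot)$ is convex with $\ell$-Lipschitz gradient on $E$, and is $(1/\ell)$-strongly convex on $Z$.
- **(b)** On $X\times Z$ we have $\|\nabla_zF\|\le\ell$, and $\nabla F$, $\nabla_zG$ and the Jacobian of $\nabla_zG$ are $\ell$-Lipschitz.
- **(c)** Each $G(x,\cdot)$ has a minimizer $z^*(x)=A^sw(x)$ with $w(x)\in E$ and $\|w(x)\|\le\ell$. The set $Z$ contains the unit ball of $E$ centered at $z^*(x)$.

Write $\mathcal P(s,\ell,\Delta)$ for this class. The algorithm is not given $A$.

On $Z$ the Hessian $\nabla^2_{yy}g$ is comparable to $A^2$. Parts (a) and (b) are thus the usual bilevel assumptions, measured in the norm defined by the lower-level Hessian. They give $\varphi(x)=F(x,z^*(x))$.

Part (c) with $s=1$ says that some $y^*\in Y^*(x)$ has norm at most $\ell$. If the nonzero eigenvalues of $A^2$ are at least $\mu$, then (c) with $s=0$ implies (c) with $s=2$ and constant $\ell/\mu$. A spectral gap is therefore a special case of $s=2$.

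**Example 2.1** (Data reweighting). For features $a$ and labels $|b|\le1$, let
$$g(x,y)=\mathbb E_{\rm train}\big[m(x;a,b)\,{\rm loss}(\langle a,y\rangle,b)\big],\qquad f(x,y)=\mathbb E_{\rm val}\big[{\rm loss}(\langle a,y\rangle,b)\big].$$
Suppose the weights lie in $[c,1]$ and are $C^2$ in $x$, with both derivatives bounded by $1/c$. Suppose the second-moment matrices of the features satisfy $c\Sigma_{\rm val}\preceq\Sigma_{\rm train}\preceq I$. Take $A=\Sigma_{\rm train}^{1/2}$, assume the source condition with $\|w(x)\|\le R$, and let $Z$ be the ball of radius $R+1$.

For the square loss, Cauchy–Schwarz gives (a) and (b), with $\ell$ depending only on $c$ and $R$.

The same holds for the logistic loss with labels $\pm1$ if the training features satisfy $c\,\mathbb E\langle a,y\rangle^4\le(\mathbb E\langle a,y\rangle^2)^2$. This bounds the third derivatives. With Chebyshev's inequality, it also shows that for $Ay\in Z$ the event $|\langle a,y\rangle|\le2(R+1)/\sqrt c$ carries at least half of the second moment in every direction. That gives strong convexity on $Z$.

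**Definition 2.1** (Oracle). A query $(x,y)$ returns the values of $f$ and $g$, and fresh unbiased estimates of $\nabla f$ and $\nabla g$ with variances at most $M_f^2$ and $M_g^2$. The *deterministic*, *partially stochastic* and *fully stochastic* settings are $(M_f,M_g)=(0,0)$, $(1,0)$ and $(1,1)$.

Our algorithm does not use the function values.

## 3 Negative Results for Randomized Algorithms

**Theorem 3.1.** *There are numerical constants $\ell_0$ and $c_0>0$ with the following property. Let $s\in(0,2]$ and $0<\epsilon\le c_0\min\{1,\Delta\}$, and fix one of the three settings. For every randomized algorithm making at most*
$$c_s\,\Delta\,\epsilon^{-\gamma(s)}$$
*queries, there are a problem in $\mathcal P(s,\ell_0,\Delta)$ and an admissible oracle for which the output satisfies $\|\nabla\varphi(\hat x)\|\ge2\epsilon$ with probability at least $3/4$. Here $c_s>0$ depends only on $s$. For fixed $s$, the dimensions are polynomial in $\Delta$ and $1/\epsilon$.*

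*For $s=0$, the same conclusion holds for every finite query budget, in sufficiently high dimension and with exact gradients.*

In the deterministic instance, the hyper-objective descends with slope of order $\epsilon$ along about $\Delta/\epsilon$ orthogonal unit segments. At each corner, the explicit part of $f$ shows no descent direction. The slope there comes from a displacement of size $\epsilon^2$ in the optimal predictions.

The source condition allows such a small displacement to sit behind a least-squares chain of length $\epsilon^{-2/s}$. Each link of the chain carries an independent random rotation. To learn the next direction, an algorithm must pass a vector through every link. Appendix B gives the proof.

**Remark 3.1.** The hard instance of Chen, Xu and Zhang (2024) has a bounded minimizer, but its upper level is sensitive to directions in which $g$ is flat. It satisfies (a) and (c), and violates (b). Our instance for $s=0$ shows that (a) and (b) with bounded predictions are also insufficient.

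## 4 Positive Results under a Source Condition

### 4.1 The Derivative Inherits Half of the Source Condition

An approximate adjoint with residual $r\in E$ produces, in a unit direction $e$, the hyper-gradient error $\langle Dz^*(x)e,r\rangle$. We cannot make $\|r\|$ small in general, because $r$ may lie in very flat directions. It is enough that $Dz^*(x)e$ has little mass in those directions.

By (c), the component of $z^*$ on the eigenvalues of $A$ below $\theta$ has size $O(\theta^s)$ at every nearby $x$. That component also has a Lipschitz derivative. By the Landau–Kolmogorov inequality, its derivative has size $O(\theta^{s/2})$.

When $x$ moves a distance $a$, the residual changes by $O(a)$. This change can be ignored on all eigenvalues $\theta$ with $a\theta^{s/2}\le\epsilon$. Short moves therefore need only well-conditioned corrections.

### 4.2 A Cascade of Corrections

Let $\varrho=1/{\rm poly}(\ell)$ be sufficiently small. Let $K\ge2$ be the least even integer with $K^32^{-K}\le\varrho\epsilon$. For $0\le k\le K$ put
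$$\delta=2^{-K},\qquad \sigma_k=\varrho2^{-k},\qquad \lambda_k=(2^k\delta)^{4/s}.\tag{3}$$

The subroutine ${\rm Correct}(\psi,(u',\rho'),\lambda,\eta)$ takes a convex function $\psi$ and finds $u$ with
$$\|\nabla\psi(u)-\rho'+\lambda(u-u')\|\le\eta\sqrt\lambda.\tag{4}$$
It returns $(u,\rho)$, where $\rho=\rho'-\lambda(u-u')$. Condition (4) asks for a small gradient of a $\lambda$-strongly convex function. The stored vector $\rho$ is known exactly and lies within $\eta\sqrt\lambda$ of $\nabla\psi(u)$.

**Algorithm 1** (Cascaded hyper-gradient descent). Set $x_0=0$ and $(y_{K/2-1},\rho_{K/2-1})=(v_{-1},\pi_{-1})=(0,0)$. For $t=0,1,\dots$:

1. For $k=K/2,\dots,K$ in order, if $2^{K-k}$ divides $t$, set
$$(y_k,\rho_k)\leftarrow{\rm Correct}\big(g(x_t,\cdot),(y_{k-1},\rho_{k-1}),\lambda_k,\delta\big).$$
2. For $k=0,\dots,K$ in order, if $2^{K-k}$ divides $t$, set
$$(v_k,\pi_k)\leftarrow{\rm Correct}\big(\psi_{t,k},(v_{k-1},\pi_{k-1}),\lambda_k,\sigma_k\big),$$
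where $\psi_{t,k}$ is the convex function with gradient
$$\nabla\psi_{t,k}(v)=\nabla_yf(x_t,y_K)+\frac{\nabla_yg(x_t,y_K+\sigma_kv)-\nabla_yg(x_t,y_K)}{\sigma_k}.$$
3. Compute a vector $\hat\nabla_t$ within distance $\delta$ of
$$\nabla_xf(x_t,y_K)+\frac{\nabla_xg(x_t,y_K+\sigma_Kv_K)-\nabla_xg(x_t,y_K)}{\sigma_K}.$$
4. If $\|\hat\nabla_t\|\le3\epsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-\sigma_K\hat\nabla_t/\|\hat\nabla_t\|$.

### 4.3 Near-Optimal Rates in All Three Settings

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $s\in(0,2]$. Let $0<\epsilon\le\min\{1,\Delta\}$ and $q\in(0,1)$. Given $s,\ell,\Delta,M_f,M_g$, Algorithm 1 can be implemented so that, with probability at least $1-q$, it returns a point with $\|\nabla\varphi\|\le\epsilon$ after*
$$\tilde O\left(\Delta\Big(\frac1{\epsilon^2}+\frac{M_f^2}{\epsilon^4}+\frac{M_g^2}{\epsilon^6}\Big)+\frac\Delta\epsilon\Big(\frac1{\epsilon^{2/s}}+\frac{M_f^2+M_g^2}{\epsilon^{4/s}}\Big)\right)\tag{5}$$
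*queries.*

The first group of terms is the familiar rate for strongly convex lower levels. The second is the cost of one accurate regularized solve per unit length of the outer trajectory. Losing the spectral gap therefore has an additive price.

The varying differences $\sigma_k$ matter when $g$ is noisy. The ill-conditioned levels use wide differences, which amplify the noise less, and later levels correct the resulting bias. Appendix C gives the proof.

## 5 Conclusions and Future Works

For problems that are well conditioned in their predictions, the order of the source condition determines the exponent of $\epsilon$ in all three settings. The exponents range continuously from those of the strongly convex case to infinity.

Our bounds are tight in $\epsilon$ and $\Delta$ up to logarithms. We have not determined the dependence on $\ell$. We also assume that the predictions are linear in $y$, so our class does not contain the nonconvex PL problems of Chen, Xu and Zhang (2024). Nonlinear prediction maps, and upper levels that satisfy (b) only with a fractional power of $A$, are natural next cases.

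## Appendix A. Related Works

**Strongly convex lower levels.** Kwon et al. (2023) and Chen, Ma and Zhang (2025) developed fully first-order methods, and Step 3 of Algorithm 1 has the form of their estimator. Chen, Ji and Zhang (2026) prove a lower bound of $\Omega(\kappa^{5/2}\epsilon^{-2})$ and an upper bound of $\tilde O(\kappa^{7/2}\epsilon^{-2})$.

The $\Omega(\epsilon^{-6})$ bound is due to Gu, Wu and Yang (2026), following Kwon, Kwon and Lyu (2024) for a restricted oracle. We claim no novelty for the exponents $2$, $4$ and $6$ in Theorem 3.1. We rederive them to check that they hold within our class.

**Weaker conditions.** Wu et al. (2026) treat uniformly convex lower levels. Chen, Li and So (2025) and Masiha et al. (2026) treat non-unique solutions under error-bound or PL-type conditions. These results need quantitative growth of $g$ in $y$, which our class does not have uniformly.

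The closest model is that of Petrulionyte, Mairal and Arbel (2024). El Khoury et al. (2026) study statistical estimation of the hyper-gradient in a functional setting, under approximation conditions on several nuisance functions. We study the total oracle cost of optimization, with an approximation condition on the solution alone.

**Techniques.** The upper bound uses these known ideas:

- source conditions and iterated Tikhonov regularization (Engl et al., 1996);
- pairing a residual with a sensitivity, as in dual-weighted error estimates (Becker and Rannacher, 2001);
- increasing regularizers (Allen-Zhu, 2018);
- nested refresh periods (Zhou, Xu and Gu, 2018).

The lower bound uses these:

- flat regions that hide directions (Carmon et al., 2020);
- inner quadratic chains (Chen, Xu and Zhang, 2024; Chen, Ji and Zhang, 2026);
- conditional rotation invariance under matrix–vector queries (Simchowitz et al., 2018);
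- Bernoulli masking of gradients (Arjevani et al., 2023).

## Appendix B. Proof of Theorem 3.1

### B.1 The Hyper-Objective

Fix integers $B,d\ge1$, a number $D\ge32$ and unit vectors $u_1,\dots,u_B\in\mathbb R^d$. For $x=(x_1,\dots,x_B)\in(\mathbb R^d)^B$ write $t_j=\langle u_j,x_j\rangle$. Set $\tau=1/(20\sqrt B)$ and $R=10D\sqrt B$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. Let $\vartheta(t)=t\chi(|t|)$, which is the identity on $[-1,1]$. Define $U$ by $U(0)=0$ and
$$U'(t)=\begin{cases}t,&t\le\tau,\\2\tau-t,&\tau\le t\le1+2\tau,\\-1,&1+2\tau\le t\le D-1,\\t-D,&t\ge D-1.\end{cases}$$
Then $W(t)=U(t)-t^2/2$ vanishes for $t\le\tau$, satisfies $|W'|\le D$, and has a $2$-Lipschitz derivative. Put
$$V(x)=\tfrac12\|x\|^2+\chi(\|x\|/R)\sum_jW(t_j).$$
The sum is $D\sqrt B$-Lipschitz and vanishes at $0$. By the product rule, $\nabla V$ is Lipschitz with a numerical constant.

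For $S\subseteq[B]$, let the *corner* $p_S$ have $j$-th block $Du_j$ if $j\in S$, and $0$ otherwise. For $S\ne[B]$, let $j(S)$ be the least index outside $S$. Define
$$b_j(x)=\sum_{S:\,j(S)=j}\chi\Big(\frac{\|x-p_S\|}2\Big)x_j,\qquad c_j(x)=\sum_{S:\,j(S)=j}\chi\Big(\frac{8\|x-p_S\|}D\Big),$$
$$\beta(x)=\sum_j\langle u_j,b_j(x)\rangle,\qquad H=V-\beta/10 .$$
Terms belonging to different corners have disjoint supports. Hence:

- the map $b=(b_j)_j$ satisfies $\|b\|\le4$, and its first two derivatives are bounded by numerical constants;
- $|\beta|\le4$ and $\|\nabla\beta\|\le5$;
- $c_j=1$ on the support of $b_j$.

For $0\le k<B$, call $x$ **$k$-blind** if $\|x\|>2R$, or if $t_j<\tau$ for all $j>k$. The **$k$-truncations** of $V,b,c$ are obtained by deleting the terms $W(t_j)$ with $j>k$ and all terms with $S\not\subseteq[k]$. They depend only on $u_1,\dots,u_k$, and they have $b_j=0$ and $c_j=0$ for $j>k+1$. In a neighborhood of a $k$-blind point, they agree with the original functions.

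**Lemma B.1.** *We have $H(0)-\inf H\le2BD$. At every $(B-1)$-blind point, $\|\nabla H\|\ge1/20$.*

*Proof.* If $\|x\|\ge R$, then $V(x)\ge0$, and the second term of $V$ has gradient norm at most $5D\sqrt B=R/2$. Thus $\|\nabla V(x)\|\ge1$. If $\|x\|<R$, then
$$V(x)=\sum_j\Big(U(t_j)+\tfrac12\|x_j-t_ju_j\|^2\Big)\ge-BD.$$
Together with $H(0)=0$ and $|\beta|\le4$, this proves the first claim.

Where $\|\nabla V\|\ge1$, we have $\|\nabla H\|\ge1/2$. Suppose instead that $\|\nabla V(x)\|<1$. Then $\|x\|<R$ and
$$\sum_j\big(U'(t_j)^2+\|x_j-t_ju_j\|^2\big)<1.$$
The inequality $|U'(t)|<1$ implies ${\rm dist}(t,\{0,D\})\le|U'(t)|+2\tau$. So $x$ is within $1+2\tau\sqrt B<2$ of a corner $p_S$. Blindness gives $B\notin S$. For $j=j(S)$, the derivative of $H$ along $u_j$ in block $j$ is
$$U'(t_j)-\tfrac1{10}\le\tau-\tfrac1{10}\le-\tfrac1{20}.\qquad\blacksquare$$

Set $h=40\epsilon$ and $B=\lfloor\Delta/(2Dh^2)\rfloor$. We will take $D=1/h$ or $D=32$. For small $c_0$, both choices give $D\ge32$ and $B\ge1$. Every instance below has
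$$\varphi(x)=h^2H(x/h).\tag{6}$$
Its initial gap is at most $\Delta$, and $\|\nabla\varphi(x)\|\ge2\epsilon$ whenever $x/h$ is $(B-1)$-blind.

**Reference runs.** We draw the instance at random and fix the algorithm's seed. A *reference run* answers each query using the $k$-truncations, where $k$ is a counter specified below. Suppose that in this run every query point and the output, divided by $h$, are $k$-blind for the current $k$. Then the actual run coincides with the reference run, and the algorithm fails.

If a point is not $k$-blind, then for some $j>k$ its normalized block $\xi=x_j/\|x_j\|$ satisfies $\langle\xi,u_j\rangle\ge\tau/(2R)$. Suppose that the reference run has at most $n$ queries, and that
$$\mathbb E\big[\langle\xi,u_j\rangle^2\,\mathbf 1_{j>k}\big]\le\nu\tag{7}$$
for each of its points and each $j$. By Markov's inequality and a union bound, blindness is violated with probability at most $(n+1)B(2R/\tau)^2\nu$. In each case below, a polynomially large $d$ makes this at most $1/8$. Averaging over the seed and the instance then yields a fixed hard instance.

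### B.2 Exact Gradients

Take $D=1/h$. Let $N=\lfloor h^{-2/s}/5\rfloor\ge1$ if $s>0$, and let $N$ be arbitrary if $s=0$. Put $n=BN$.

Draw independent Haar orthogonal matrices $Q_1,\dots,Q_n$ of size $d$. Fix a unit vector $w_0$, and set $w_i=Q_iw_{i-1}$ and $u_j=w_{jN}$ for $0\le j\le B$. The lower-level variable consists of blocks $y_{j,i}\in\mathbb R^d$, for $j\in[B]$ and $0\le i\le N$. Define
$$\mathcal Q(y)=\sum_j\Big(\frac{\|y_{j,0}\|^2+\|y_{j,N}\|^2}N+\sum_{i=1}^N\|y_{j,i}-Q_{(j-1)N+i}\,y_{j,i-1}\|^2\Big),$$
$$g(x,y)=\frac12\mathcal Q(y)-\frac{h^2}{\sqrt N}\sum_j\langle b_j(x/h),y_{j,N}\rangle,$$
$$f(x,y)=h^2V(x/h)-\frac3{10}\sum_jc_j(x/h)\,\vartheta\Big(\frac{\langle u_{j-1},y_{j,0}\rangle}{\sqrt N}\Big).$$

**The solution.** Substitution into $\nabla_yg=0$ verifies that
$$y^*_{j,i}=\frac{(N+i)h^2}{3\sqrt N}\,\big(Q_{jN}\cdots Q_{(j-1)N+i+1}\big)^\top b_j(x/h),$$
where an empty product is $I$. Thus
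$$\langle u_{j-1},y^*_{j,0}\rangle/\sqrt N=h^2\langle u_j,b_j(x/h)\rangle/3\in[-1,1].$$
Since $c_j=1$ on the support of $b_j$, this gives (6).

**Membership in the class.** We have $\mathcal Q(y)\le5\|y\|^2$. Define $0\prec A\preceq I$ by $5\|Ay\|^2=\mathcal Q(y)$, and let $Z$ be the whole space.

The vectors $(y_{j,0}/\sqrt N)_j$ and $(y_{j,N}/\sqrt N)_j$ are linear functions of $z=Ay$ with operator norm at most $\sqrt5$. The quadratic part of $G$ is $\frac52\|z\|^2$. Since $Dh=1$, the maps $c_j(x/h)$ and $h^2b(x/h)$ have numerically bounded first and second derivatives. Near any point, at most one $c_j$ is nonzero. Hence (a) and (b) hold with a numerical constant, and $\|z^*\|\le2h^2$.

By the triangle and Cauchy–Schwarz inequalities, $\|y_{j,i}\|^2$ is at most $2N$ times the $j$-th summand of $\mathcal Q(y)$. So $\|y\|^2\le4N^2\mathcal Q(y)$ and $\|A^{-1}\|\le5N$. Therefore
$$\|A^{-s}z^*\|\le2h^2(5N)^s\le2,$$
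which is (c).

**Lemma B.2.** *Consider $n$ rounds. In each round, at most three products of the form $Q_ia$ or $Q_i^\top a$ are revealed for each $i$, with the vectors $a$ determined by earlier rounds. Let $m=3n<d$. If a unit vector $\xi$ is determined by the first $t$ rounds, then*
$$\mathbb E\langle\xi,w_i\rangle^2\le\frac{nm}{d-m}\qquad\text{for all }i>t.$$

*Proof.* Within each round, reveal the products in decreasing order of $i$. At any moment, the observations specify $Q_i$ on a subspace of dimension at most $m$. By induction on the observations and Haar invariance, the matrices are conditionally independent. Each is uniform among the orthogonal matrices with its observed restriction.

Let $\mathcal G_i$ be the information available in round $i$ just before the products with $Q_i$ are revealed. Let $S_i$ be the subspace on which $Q_i$ is known at that moment. Then $S_1=\{0\}$. For $i\ge2$, our ordering makes $S_i$ measurable with respect to $\mathcal G_{i-1}$.

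Split $w_{i-1}$ into its components in $S_i$ and $S_i^\perp$. Condition on $\mathcal G_i$ and on $Q_1,\dots,Q_{i-1}$. Then $Q_i$ sends the second component to a uniform point on a centered sphere of radius at most $1$, in a subspace of dimension at least $d-m$. For every $\mathcal G_i$-measurable orthogonal projector $P$ of rank at most $m$, it follows that
$$\mathbb E\|Pw_i\|^2\le\mathbb E\|P_{S_i}w_{i-1}\|^2+\frac m{d-m}.$$
Induction on $i$ bounds the left side by $im/(d-m)$. For $i>t$, take $P=\xi\xi^\top$. $\blacksquare$

In the reference run, the counter after $t$ queries is $k=\lfloor t/N\rfloor$. A truncated response can be computed from $u_0,\dots,u_k$ and one product with each of $Q_i$ and $Q_i^\top$. In round $t$ we also reveal $w_t=Q_tw_{t-1}$, so $u_0,\dots,u_k$ are available when needed.

Since $j>k$ implies $jN>t$, Lemma B.2 gives (7) with $\nu=3n^2/(d-3n)$. After at most $n-1$ queries, the counter is at most $B-1$. Thus fewer than $BN$ queries fail with probability at least $7/8$. For $s>0$ we have $BN=\Omega(\Delta h^{-1-2/s})$. For $s=0$, $BN$ is arbitrarily large.

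### B.3 Stochastic Gradients

Now draw $u_1,\dots,u_B$ independently and uniformly. To *mask* a vector means to multiply it by $\zeta/p$, where $\zeta$ is a fresh Bernoulli($p$) variable. If the vector has norm at most $\sqrt p$, the result is unbiased with variance at most $1$. In the three instances below, everything that is not masked is reported exactly, and $Z$ is the whole space.

**(i)** Take $D=1/h$, $\alpha=h^{2/s}$, $A=\alpha I$ and $y\in(\mathbb R^d)^B$. Let
$$g=\tfrac12\|\alpha y\|^2-h^2\langle b(x/h),\alpha y\rangle,\qquad f=h^2V(x/h)-\tfrac1{10}\sum_jc_j(x/h)\,\vartheta(\alpha\langle u_j,y_j\rangle).$$
Then $z^*=h^2b(x/h)$ and $\|A^{-s}z^*\|\le4$. Parts (a) and (b) follow as in B.2. Since $\|\nabla_yf\|\le\alpha/2$, we mask $\nabla_yf$ with $p=h^{4/s}$.

**(ii)** Take $D=32$, $A=1$ and $y\in\mathbb R$. Let $g=y^2/2$ and $f=h^2H(x/h)$. We mask the gradient of $h^2\beta(x/h)/10$, which has norm at most $h/2$, with $p=h^2$.

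**(iii)** Take $D=32$, $A=1$ and $y\in\mathbb R$. Let
$$g=\tfrac12y^2-h^3\beta(x/h)\vartheta(y/h),\qquad f=h^2V(x/h)-y/10.$$
Here $\partial_yg=y-h^2\beta(x/h)\vartheta'(y/h)$ has numerically bounded first and second derivatives, and $\partial_y^2g\ge1/2$ for small $h$. The minimizer is $y^*=h^2\beta(x/h)$. We mask the gradient of the second term of $g$, which has norm at most $30h^2$, with $p=900h^4$.

All three instances belong to $\mathcal P(s,\ell_0,\Delta)$ and satisfy (6).

Let the counter $k$ be the number of earlier queries with $\zeta=1$, and stop the reference run if $k$ reaches $B$. When $\zeta=1$, the truncated response is determined by $u_1,\dots,u_{k+1}$. When $\zeta=0$, it is determined by $u_1,\dots,u_k$ and one scalar. That scalar is $\langle u_{k+1},y_{k+1}\rangle$ in (i), and $\langle u_{k+1},x_{k+1}\rangle$ in (ii) and (iii).

Fix $j$, and condition on the coins and on all $u_i$ with $i\ne j$. While $k<j$, a run of $n$ queries sees $u_j$ only through at most $n$ adaptively chosen inner products. Append $\xi$ to the measured directions and orthonormalize them, padding to $n+1$ vectors if necessary. By rotation invariance, the coordinates of $u_j$ along these vectors have the law of the first $n+1$ coordinates of a uniform unit vector. So (7) holds with $\nu=(n+1)/d$.

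If $n\le B/(8p)$, the counter reaches $B$ with probability at most $1/8$. The algorithm therefore fails with probability at least $3/4$. In the three instances, $B/p$ has order
$$\Delta h^{-1-4/s},\qquad\Delta h^{-4},\qquad\Delta h^{-6}.$$
The first two are admissible in the partially stochastic setting, and all three in the fully stochastic setting. This proves Theorem 3.1. $\blacksquare$

## Appendix C. Proof of Theorem 4.1

Throughout, $C$ denotes a quantity bounded by a fixed polynomial in $\ell$ and independent of $\varrho$, $K$ and $\epsilon$. We choose $\varrho$ so that $C\varrho$ is small for each of the finitely many such quantities below. Recall that $K^3\delta\le\varrho\epsilon$. Until Section C.3, assume that every call satisfies (4) and that Step 3 meets its tolerance.

Divide time into epochs of $2^K$ steps. All levels are recomputed at the start of an epoch, and the iterates of an epoch stay within $\varrho$ of its first point. Fix an epoch, and apply Assumption 2.1 to the ball $X$ centered at that point.

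By the implicit function theorem,
$$\nabla^2_{zz}G\,Dz^*+\nabla^2_{zx}G=0,\qquad\nabla\varphi=\nabla_xF+(Dz^*)^\top\nabla_zF,\tag{8}$$
with the derivatives of $F$ and $G$ evaluated at $(x,z^*(x))$. By (a) and (b), the maps $z^*$, $Dz^*$ and $\nabla\varphi$ are $C$-Lipschitz on $X$.

Suppose level $k$ is computed at time $t$ from a level $k-1$ that was computed at time $t'$. Then $t'$ lies in the same epoch and $t-t'\le2^{K-k}$, so
$$\|x_t-x_{t'}\|\le\sigma_k.\tag{9}$$
Whenever level $k-1$ is recomputed, level $k$ is recomputed next. Thus each current level was computed from the current level below it.

### C.1 Two Estimates

For $\lambda>0$, let $T_\lambda=\lambda(\lambda I+A^2)^{-1}$ on $E$. For $z,r\in E$, define
$$|z|_\lambda^2=\langle z,T_\lambda z\rangle=\min_w\big(\|z-Aw\|^2+\lambda\|w\|^2\big),\qquad |r|^*_\lambda=\|r\|+\frac{\|Ar\|}{\sqrt\lambda}.$$
Splitting $z=(z-Aw)+Aw$ at the minimizing $w$ gives
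$$|\langle z,r\rangle|\le|z|_\lambda\,|r|^*_\lambda.\tag{10}$$

**Lemma C.1.** *On $X$ we have $\|T_\lambda z^*(x)\|\le\ell\lambda^{s/2}$. If $x$ is within $\varrho$ of the center of $X$ and $\|e\|=1$, then*
$$|Dz^*(x)e|_{\lambda_k}\le C\sqrt K\,2^k\delta\qquad(0\le k\le K).$$

*Proof.* The first claim follows from (c) and the inequality $\lambda a^s/(\lambda+a^2)\le\lambda^{s/2}$, valid for $a\ge0$ and $0<s\le2$.

Put $\dot z=Dz^*(x)e$ and $\omega=\lambda_k^{s/2}=(2^k\delta)^2\in[4^{-K},1]$. Let $\Pi_\theta$ project onto the eigenspaces of $T_{\lambda_k}$ with eigenvalue at least $\theta$. The first claim gives $\|\Pi_\theta z^*\|\le\ell\omega/\theta$ on $X$. For $0<a\le1$, Taylor expansion of $z^*(x+ae)$ gives
$$\|\Pi_\theta\dot z\|\le\frac{2\ell\omega}{\theta a}+Ca.$$
For $\theta\ge\omega$, choose $a=\sqrt{\omega/\theta}$. For $\theta<\omega$, use $\|\dot z\|\le C$. Then
$$|\dot z|^2_{\lambda_k}=\int_0^1\|\Pi_\theta\dot z\|^2\,d\theta\le C\int_0^1\min\{1,\omega/\theta\}\,d\theta\le CK\omega.\qquad\blacksquare$$

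**Lemma C.2.** *Let $\Phi:E\to E$ be monotone and $\ell$-Lipschitz. Let $u,u',w\in\mathbb R^{d_y}$, $r'\in E$ and $p=A(u'+w)$. Suppose that $\eta>0$,*
$$\|A(\Phi(Au)-r')+\lambda(u-u')\|\le\eta\sqrt\lambda,\qquad S\ge\|\Phi(p)-r'\|+\sqrt\lambda\|w\|+\eta,$$
*and $\Phi$ is $(1/\ell)$-strongly monotone on the ball of radius $2\ell S$ around $p$. Then*
$$\|Au-p\|\le\ell S,\qquad|\Phi(Au)-r'|^*_\lambda\le3\ell^2S.$$

*Proof.* Let $d=u-u'-w$ and $J=(\|Ad\|^2+\lambda\|d\|^2)^{1/2}$. Pairing the vector in the first hypothesis with $d$ gives
$$\langle\Phi(Au)-\Phi(p),Ad\rangle+\lambda\|d\|^2\le SJ.\tag{11}$$
Suppose $\|Ad\|>2\ell S$. Strong monotonicity on the initial part of the segment from $p$ to $Au$, and monotonicity on the rest, bound the first term below by $2S\|Ad\|$. Also $SJ\le S\|Ad\|+S^2/4+\lambda\|d\|^2$. These force $\|Ad\|\le S/4$, a contradiction.

Hence the left side of (11) is at least $J^2/\ell$, and $J\le\ell S$. To finish, add the two bounds
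$$\|\Phi(Au)-r'\|\le\|\Phi(p)-r'\|+\ell J,\qquad\frac{\|A(\Phi(Au)-r')\|}{\sqrt\lambda}\le\eta+\sqrt\lambda\|w\|+J.\qquad\blacksquare$$

### C.2 Accuracy of the Cascade

**Lemma C.3.** *After Step 1 at time $t$, we have $\|Ay_K-z^*(x_t)\|\le\mathcal E:=CK^{3/2}\delta$.*

*Proof.* For a level computed at time $t$, put $\Phi=\nabla_zG(x_t,\cdot)$ and $r_k=\Phi(Ay_k)$. Convexity, and strong convexity on the unit ball around $z^*(x_t)$, give
$$\|r_k\|<1/\ell\ \Longrightarrow\ \|Ay_k-z^*(x_t)\|\le\ell\|r_k\|.\tag{12}$$
We show by induction on $k$ that $\|r_k\|\le CK^{3/2}\delta$. This quantity is at most $C\varrho$. In each use of Lemma C.2 below, both $S$ and $\|p-z^*(x_t)\|$ are then at most $C\varrho$, so the required ball lies in $Z$.

*First level.* For $k=K/2$ we have $\lambda_k^{s/2}=\delta$, and (4) reads $\|A\Phi(Ay_k)+\lambda_ky_k\|\le\delta\sqrt{\lambda_k}$. Choose
$$u'=A(\lambda_kI+A^2)^{-1}z^*(x_t),\qquad r'=-T_{\lambda_k}z^*(x_t),\qquad w=0.$$
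Since $Ar'+\lambda_ku'=0$, the first hypothesis of Lemma C.2 holds with $\eta=\delta$. Also $p=z^*(x_t)+r'$, and $\|r'\|\le\ell\delta$ by Lemma C.1. We may therefore take $S=C\delta$, which gives $\|r_k\|\le C\delta$.

*Later levels.* Let level $k-1$ have been computed at time $t'$. Its stored vector satisfies $\|\rho_{k-1}-Ar_{k-1}\|\le\delta\sqrt{\lambda_{k-1}}$. So the first hypothesis of Lemma C.2 holds with $u'=y_{k-1}$, $r'=r_{k-1}$ and $\eta=2\delta$.

Let $d^*=z^*(x_t)-z^*(x_{t'})$. By (9) and Lemma C.1, $|d^*|_{\lambda_k}\le C\sqrt K\delta$. Choose $w$ with
$$\|d^*-Aw\|+\sqrt{\lambda_k}\|w\|\le C\sqrt K\delta.$$
Let $e'=Ay_{k-1}-z^*(x_{t'})$, so that $\|e'\|\le\ell\|r_{k-1}\|$ by (12). Since $\nabla_zG$ vanishes at both minimizers,
$$\Phi(z^*(x_t)+e')-r_{k-1}=\int_0^1\Big[\nabla_{zz}^2G\big(x_t,z^*(x_t)+\theta e'\big)-\nabla^2_{zz}G\big(x_{t'},z^*(x_{t'})+\theta e'\big)\Big]e'\,d\theta.$$
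This has norm at most $C\sigma_k\|r_{k-1}\|$. As $p=z^*(x_t)+e'+(Aw-d^*)$, we may take $S=C(\sigma_k\|r_{k-1}\|+\sqrt K\delta)$. Lemma C.2 yields
$$\|r_k\|\le(1+C\sigma_k)\|r_{k-1}\|+C\sqrt K\delta.$$
Because $\sum_k\sigma_k\le2\varrho$, the product of the factors $1+C\sigma_k$ is at most $2$. Unrolling the recursion closes the induction, and (12) finishes the proof. $\blacksquare$

**Lemma C.4.** *At every step, $\|\hat\nabla_t-\nabla\varphi(x_t)\|\le CK^2\delta\le\epsilon/4$.*

*Proof.* Let $z_t$ be the value of $Ay_K$ at time $t$. Define
$$\Phi_{t,k}(p)=\nabla_zF(x_t,z_t)+\frac{\nabla_zG(x_t,z_t+\sigma_kp)-\nabla_zG(x_t,z_t)}{\sigma_k},$$
$$L_x(p)=\nabla_zF(x,z^*(x))+\nabla^2_{zz}G(x,z^*(x))\,p.$$
Then $\nabla\psi_{t,k}(v)=A\Phi_{t,k}(Av)$, and $\Phi_{t,k}$ is monotone and $\ell$-Lipschitz.

Since $\mathcal E+4\ell^2\varrho\le1$, the map $\Phi_{t,k}$ is $(1/\ell)$-strongly monotone on the ball $\|p\|\le4\ell^2$. On that ball, (b) and Lemma C.3 give
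$$\|\Phi_{t,k}(p)-L_{x_t}(p)\|\le C(\sigma_k+\mathcal E),\qquad\|L_x(p)-L_{x'}(p)\|\le C\|x-x'\|.\tag{13}$$
For an adjoint level computed at time $t$, now write $p_k=Av_k$ and $r_k=\Phi_{t,k}(p_k)$.

*First level.* Apply Lemma C.2 with $u'=w=0$, $r'=0$ and $S=2\ell$. It gives $\|p_0\|\le2\ell^2$ and $|r_0|^*_{\lambda_0}\le6\ell^3$.

*Later levels.* Suppose inductively that $\|p_{k-1}\|\le3\ell^2$. By (9), (13) and $\sigma_{k-1}=2\sigma_k$,
$$\|\Phi_{t,k}(p_{k-1})-r_{k-1}\|\le C(\sigma_k+\mathcal E).$$
Also $\|\pi_{k-1}-Ar_{k-1}\|\le2\sigma_k\sqrt{\lambda_k}$. Apply Lemma C.2 with $u'=v_{k-1}$, $r'=r_{k-1}$, $w=0$, $\eta=3\sigma_k$ and $S=C(\sigma_k+\mathcal E)\le1/(2\ell)$. It gives
$$\|p_k-p_{k-1}\|+|r_k-r_{k-1}|^*_{\lambda_k}\le C(\sigma_k+\mathcal E).\tag{14}$$
These bounds sum to at most $C(\varrho+K\mathcal E)\le1$. Hence $\|p_k\|\le3\ell^2$, which closes the induction.

*The estimate.* Fix a unit vector $e$, and let $\dot z=Dz^*(x_t)e$. By (b) and Step 3, up to an error of $C(\delta+\mathcal E)$, the number $\langle e,\hat\nabla_t\rangle$ equals
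$$\langle e,\nabla_xF\rangle+\langle\nabla^2_{zx}G\,e,p_K\rangle=\langle e,\nabla\varphi(x_t)\rangle-\langle\dot z,L_{x_t}(p_K)\rangle.$$
Here the derivatives are evaluated at $(x_t,z^*(x_t))$, and the equality follows from (8).

Level $K$ is computed at every step, so (13) lets us replace $L_{x_t}(p_K)$ by $r_K$ with an error of the same order. Write $r_K=r_0+\sum_{k=1}^K(r_k-r_{k-1})$, and apply (10) to each term at its own scale $\lambda_k$. Lemma C.1 and (14) give
$$|\langle\dot z,r_K\rangle|\le C\sqrt K\delta+C\sqrt K\sum_{k=1}^K2^k\delta\,(\sigma_k+\mathcal E)\le C\big(K^{3/2}\delta+\sqrt K\,\mathcal E\big)\le CK^2\delta.\qquad\blacksquare$$

### C.3 Counting Queries

**Outer steps.** By Lemma C.4, a returned point is $\epsilon$-stationary. At any other step, $\langle\nabla\varphi(x_t),\hat\nabla_t\rangle/\|\hat\nabla_t\|\ge\epsilon/2$, so
$$\varphi(x_{t+1})\le\varphi(x_t)-\sigma_K\epsilon/2+C\sigma_K^2\le\varphi(x_t)-\sigma_K\epsilon/4.$$
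The number of steps is thus at most $T=1+4\Delta/(\sigma_K\epsilon)$. Note that $T\ge1/\delta$, because $\Delta\ge\epsilon$.

**One call.** We use two published results.

- *Foster et al. (2019, Theorem 1).* Let $P$ be $L$-smooth and $\lambda$-strongly convex, with $L\ge2\lambda$. Suppose we have a point within $R$ of its minimizer, and unbiased gradients of variance at most $M^2$. Then a point with $\mathbb E\|\nabla P\|\le\xi$ can be found with
$$O\Big(\big(\sqrt{L/\lambda}+\sqrt{LR/\xi}+M^2/\xi^2\big)\log^3(L/\lambda)\Big)$$
queries. Their additional term $(\sqrt{L/\lambda}\,M/\xi)^{2/3}$ is absorbed here by Young's inequality.
- *Minsker (2015).* The geometric median of means estimates a mean vector to accuracy $\xi$, with probability at least $1-q'$, from $O((1+M^2/\xi^2)\log(2/q'))$ samples of variance at most $M^2$.

For a call to Correct, take $P(u)=\psi(u)-\langle\rho',u\rangle+\frac\lambda2\|u-u'\|^2$ and $L=2\ell$. If all earlier calls succeeded, the bounds in Section C.2 give $\|\nabla P(u')\|\le C$.

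Suppose we have a point with $\|\nabla P\|\le\Gamma$. Run the method of Foster et al. with $R=\Gamma/\lambda$ and $\xi=\Gamma/16$. It reaches gradient norm $\Gamma/4$ with probability at least $3/4$. Repeat this logarithmically many times, estimate each resulting gradient to accuracy $\Gamma/8$, and keep the point with the smallest estimate. With high probability, this halves $\Gamma$.

Repeated halving achieves (4), with any prescribed failure probability $q'$, using
$$\tilde O\Big(\lambda^{-1/2}+\frac{M^2}{\eta^2\lambda}\Big)\tag{15}$$
queries. Step 3 uses the median of means. There are $O(KT)$ calls and estimates, so taking $q'$ of order $q/(KT)$ makes all of them succeed with probability at least $1-q$.

**All calls.** Consider the level with period $m=2^{K-k}\in[1,1/\delta]$. It is computed at most $2T/m$ times, and it has $\lambda_k=m^{-4/s}$ and $\sigma_k=\varrho m\delta$.

Three independent queries estimate $\nabla\psi_{t,k}$ with variance at most $M_f^2+2M_g^2/\sigma_k^2$. By (15), one adjoint call costs
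$$\tilde O\big(m^{2/s}+M_f^2\,m^{4/s-2}\delta^{-2}+M_g^2\,m^{4/s-4}\delta^{-4}\big).\tag{16}$$
A call in Step 1 costs $\tilde O(m^{2/s}+M_g^2m^{4/s}\delta^{-2})$. Such calls have $k\ge K/2$, that is $m^4\delta^2\le1$, so (16) bounds their cost too. The cost of Step 3 is bounded by (16) with $m=1$.

Multiply (16) by $2T/m$. Each resulting term is a power of $m$, so it is largest at $m=1$ or at $m=1/\delta$. Summing over the $K+1$ levels gives
$$\tilde O\Big(T\big(1+M_f^2\delta^{-2}+M_g^2\delta^{-4}+\delta^{1-2/s}+(M_f^2+M_g^2)\,\delta^{1-4/s}\big)\Big).$$
Since $\delta=\tilde\Theta(\epsilon)$ and $T=\tilde O(\Delta\epsilon^{-2})$, this is (5). $\blacksquare$
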